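# Federated Learning on the Road Revisited: A Short Proof of a Corrected Convergence Bound

Claude

*Autonomous unpublished manuscript*

**Abstract—** Connected and autonomous vehicles (CAVs) can train a common controller by federated learning (FL) over fading links. For this task, Zeng, Semiari, Chen, Saad, and Bennis introduced the dynamic federated proximal (DFP) algorithm. Their main theorem bounds the expected loss after one communication round. In this paper, that bound is shown to be false as stated, and a corrected bound is given a short proof. Two corrections are made, and neither can be omitted: the inner products between different vehicles are restored, and the true expected aggregation weights are used. The corrected bound keeps the original descent coefficient over the whole original parameter range. It has a smaller noise term and needs no assumption on data similarity. Its proof consists of one induction, one completed square, and Jensen's inequality. The original inequality is then recovered unchanged in three settings.

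## I. Introduction

A single CAV sees too few traffic situations to tune a reliable controller. FL lets a fleet pool its experience through a base station (BS) without exchanging raw data. However, the vehicles hold different data, and fading decides which of their updates arrive in time. A convergence guarantee for such a system has to account for both effects.

### A. Motivation and Related Works

The authors in [1] address this problem with the DFP algorithm. Their Theorem 1 bounds the loss after one round, and their data-quality measure and incentive mechanism are built on it. Its proof expands two inner products at every local iteration and obtains three error terms, $T_1,T_2,T_3$. These are bounded by two families of sums along the local trajectory, and each family is cancelled by a step-size condition. We know of no other proof of that theorem and of no earlier correction.

Several works analyze closely related algorithms. In [2], local stochastic gradient descent (SGD) on a common objective is studied under a similar step-size condition. The proximal local objective is that of FedProx [3]. The work in [4] is the closest to our argument. It writes a proximal update as a geometrically weighted sum of gradients, and it uses shifted quadratics to expose the effect of heterogeneity. We borrow both devices. Expected aggregation weights under link outage appear in [5, Lemma 2], and they are combined with Jensen's inequality in [6]. Bounding the local drift recursively is also standard (e.g., see [7]). Nevertheless, these analyses do not give the bound sought in [1]. In particular, [3]–[5] assume bounded dissimilarity of the local gradients, and [6] assumes convexity and bounded gradients.

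### B. Contributions and Outcomes

The *main contribution* of this paper is a short proof of a corrected form of [1, Theorem 1]. **We do not prove the printed statement in full generality, because it is false.** Our results are as follows.

- Two elementary examples refute the printed statement and show that both of our corrections are needed (Proposition 1).
- The corrected bound holds under the original hypotheses, without the second step-size condition (Theorem 1).
- The printed inequality holds whenever two identities used in its published proof are valid. It also holds for equal local gradients, provided that rounds are not too often empty, and for unequal gradients under an explicit alignment condition (Corollary 1).

The simplification comes from treating the linear and quadratic terms of the smoothness bound together, as one square. As a result, the terms $T_1,T_2,T_3$ and the gradient norms at intermediate iterates never appear. No convergence result from the literature is used.

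Section II sets up the model, and Section III states the bounds. Section IV gives the counterexamples, and Section V concludes. The bounds are proved in the Appendix.

## II. System Model

### A. FL Model

A BS serves $N$ CAVs. CAV $n$ stores $s_n\ge1$ samples, and $S=\sum_n s_n$ is the total (written $s_N$ in [1]). Let $f_n(w,\xi)$ be the loss of a model $w\in\mathbb R^d$ on sample $\xi$, and let $f_n(w)$ be its mean over the data of CAV $n$. As in [1, Appendix A], the global loss is

$$f(w)=\sum_{n=1}^N \frac{s_n}{S}f_n(w).$$

The losses need not be convex. We fix a round $t$ and condition throughout on the broadcast model $w_t$. We write $g_n=\nabla f_n(w_t)$ and omit the index $t$ from the parameters.

### B. Communication Model

Let $\mathcal N_t$ be the random set of CAVs whose updates arrive in time, and let $p_n=\mathbb P(n\in\mathcal N_t)$, not all zero. As in [1], participation is treated as independent of the SGD samples. The value of $p_n$ is computed in [1] for Rayleigh fading. Here, $\mathcal N_t$ may have any distribution.

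The aggregation weight of CAV $n$ is $a_n=s_n/\sum_{j\in\mathcal N_t}s_j$ if $n\in\mathcal N_t$, and $a_n=0$ otherwise. We distinguish its expectation $q_n$ from the ratio of expectations $\pi_n$:

$$q_n=\mathbb E\,a_n,\qquad \pi_n=\frac{p_ns_n}{\sum_jp_js_j}.$$

Note that $\sum_n\pi_n=1$ and $\sum_nq_n=\mathbb P(\mathcal N_t\ne\emptyset)$.

## III. Dynamic Federated Proximal Algorithm

We first recall the algorithm and its published bound, and then state the corrected bound.

### A. The Algorithm and Its Published Bound

Fix a step size $\eta>0$, a regularization coefficient $\gamma\ge0$, and a number $I\ge1$ of local iterations. Starting from $x_0=w_t$, CAV $n$ draws fresh samples $\xi_i$ and computes

$$x_{i+1}=x_i-\eta\big(\nabla f_n(x_i,\xi_i)+\gamma(x_i-w_t)\big),\qquad 0\le i<I. \tag{1}$$

(The sign is misprinted in [1, eq. (6)], and we follow [1, Appendix A].) With $\Delta_n=x_I-w_t$, the BS forms

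$$w_{t+1}=w_t+\sum_na_n\Delta_n. \tag{2}$$

Thus, the model is unchanged if nothing arrives, a case that [1] leaves open. One may instead condition on $\mathcal N_t\ne\emptyset$. This only changes the distribution of $\mathcal N_t$ and preserves $\pi_n$, so our results cover both conventions.

The assumptions are those of [1]:

- Every $\nabla f_n$ is $L$-Lipschitz, with $L>0$.
- The sampled gradients are unbiased, and $\mathbb E_\xi\|\nabla f_n(w,\xi)-\nabla f_n(w)\|^2\le\sigma^2$ for all $n$ and $w$.

In our notation, [1, Theorem 1] asserts that

$$\mathbb Ef(w_{t+1})\le f(w_t)-\frac{(1+\gamma)\eta I}{2S}\sum_n\pi_ns_n\|g_n\|^2+D\sigma^2\sum_n\pi_ns_n, \tag{3}$$

where

$$D=\frac{L\eta^3I^2}{2S}+\frac{\eta\gamma}{2S}\big(I+I^2(1+\eta)^2\big)+L\eta^2I,$$

provided that

$$L^2\eta^2I^2+\gamma I^2(1+\eta)^2+2SL\eta I\le1, \tag{4}$$

$$L^2\eta^2\gamma I^2+\gamma^2\eta^2I^2+2S\eta\gamma LI\le1. \tag{5}$$

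Condition (4) forces $\gamma\le1$, so it implies (5) term by term.

### B. Convergence of the DFP Algorithm

Define the *coupling term*

$$C_t=\sum_{n}\sum_{m\ne n}q_n\frac{s_m}{S}\,\langle g_m,\mathbb E\Delta_n\rangle .$$

It is the first-order effect of each vehicle's update on the losses of the other vehicles. In [1, Appendix A], step (d) of the first display discards these inner products because the CAVs train independently. However, independence does not make vectors orthogonal. Step (a) of the third display then replaces $q_n$ by $\pi_n$. Each of these steps invalidates the conclusion on its own.

**Proposition 1.** *Inequality (3) is false under (4) and (5). More precisely:*

*(i) For any $N\ge2$, any data sizes, any positive $p_n$, and any $L,\eta,\gamma,I$, there are quadratic losses and a model $w_t$ for which (3) fails. It still fails if $\pi_n$ is replaced by $q_n$.*

*(ii) There is an instance satisfying (4) and (5) in which $C_t=0$ and (3) fails.*

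*Proof:* See Section IV. ∎

Once both steps are corrected, nothing else has to be given up.

**Theorem 1.** *If (4) holds, then*

$$\mathbb Ef(w_{t+1})\le f(w_t)-\frac{(1+\gamma)\eta I}{2S}\sum_nq_ns_n\|g_n\|^2+L\eta^2I\sigma^2+C_t. \tag{6}$$

*Moreover, with $\tau=\eta\sum_{k=0}^{I-1}(1-\eta\gamma)^k$, the mean updates in $C_t$ satisfy*

$$\|\mathbb E\Delta_n+\tau g_n\|\le L\eta^2(I-1)\sqrt{I^2\|g_n\|^2+I\sigma^2}. \tag{7}$$

*Proof:* See Appendix A. ∎

The noise term of (6) is at most that of (3), since $D\ge L\eta^2I$ and $\sum_n\pi_ns_n\ge1$. By (7), $C_t$ can be bounded using only $\sigma$ and the gradients at $w_t$. Next, we identify cases in which the printed bound needs no change.

**Corollary 1.** *Assume (4), and let $\omega=\max_ns_n/S$ and $G=\max_n\|g_n\|$. Then (3) holds in each of the following cases:*

*(a) $q_n=\pi_n$ for all $n$, and $C_t\le0$.*

*(b) $g_1=\dots=g_N$, and $\mathbb P(\mathcal N_t\ne\emptyset)\ge\omega$.*

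*(c) $s_n\ge2$ for all $n$, and $\big\langle\nabla f(w_t),\sum_nq_ng_n\big\rangle\ge2\omega G^2$.*

*Proof:* See Appendix B. ∎

Case (a) contains the setting $q_n=\pi_n$, $C_t=0$ in which the proof in [1] implicitly works. Case (c) allows both fading and heterogeneous data. For a fleet with comparable data sizes, $\omega$ is of order $1/N$, so only weak alignment is required.

The factor $1+\gamma$ deserves a comment. In [1], it rests on an estimate of $T_2$ which, at iteration $i=0$, reads $\|g_n\|^2\le\sigma^2$ and need not hold. We obtain the factor from the slack in (4) instead. In fact, if the algorithm is run with $\gamma=0$, the second line of (13) below still gives (6) with the factor $1+\gamma'$, for any $\gamma'$ satisfying (4). Hence, this factor does not show that the regularizer speeds up convergence.

## IV. Counterexamples

In both examples, $d=1$ and all samples of a given CAV have the same loss, so that $\sigma=0$.

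*Proof of Proposition 1(i).* Choose numbers $c_n$, not all zero, with $\sum_ns_nc_n=0$. Let $f_n(w)=\frac L2(w-c_n)^2$ and $w_t=0$. Then $w_t$ minimizes $f$, so $\mathbb Ef(w_{t+1})\ge f(w_t)$ whatever the algorithm does. However, some $g_n=-Lc_n$ is nonzero, and all $\pi_n$ and $q_n$ are positive. With either set of weights, the right side of (3) is therefore strictly below $f(w_t)$. ∎

For instance, take $N=2$, $s_1=s_2=L=I=1$, $c_1=-c_2=1$, and $\eta=\gamma=0.1$. The left sides of (4) and (5) are $0.531$ and $0.0411$. Inequality (3) promises an expected loss of at most $0.4725$, although $f(w)=(w^2+1)/2\ge0.5$ everywhere. The same losses refute Corollaries 1 and 2 of [1], which also promise a strict decrease at $w_t=0$.

*Proof of Proposition 1(ii).* Take two independent links with $(p_1,p_2)=(0.1,0.9)$ and data sizes $(s_1,s_2)=(9,1)$. Under Rayleigh fading, these probabilities arise from suitable distances to the BS. Let

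$$f_1(w)=w^2/2,\quad f_2=0,\quad w_t=1,\quad L=I=1,\quad \eta=0.01,\quad\gamma=0.1.$$

The left side of (4) is $0.30211$, so (4) and (5) hold. Since $g_2=\Delta_2=0$, we have $C_t=0$. Since $\pi_1=1/2$, inequality (3) promises an expected decrease of at least $0.002475$.

However, the model moves only if CAV 1 is received. This has probability $0.1$, or $0.1/0.91$ after conditioning on $\mathcal N_t\neq\emptyset$. In that event, $w_{t+1}\in\{0.99,0.991\}$, and $f(w)=0.45w^2$ decreases by less than $0.009$. Under either convention, the expected decrease is below $0.001$. ∎

## V. Conclusions

We have shown that the published one-round bound for DFP omits the coupling between vehicles and uses incorrect aggregation weights. We have corrected both points and proved the resulting bound by a short argument, with the same descent coefficient, the same parameter range, and a smaller noise term. We have also given conditions under which the published inequality remains true. These findings concern the analysis in [1] and do not bear on its experimental measurements. They suggest that a measure of data quality should reflect how a vehicle's gradient aligns with the global gradient, in addition to its norm.

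## Appendix

### A. Proof of Theorem 1

For a random vector $X$, write $\|X\|_*=(\mathbb E\|X\|^2)^{1/2}$. Fix a CAV $n$ and a number $K\in[L,SL]$, and set

$$g=g_n,\quad r=L\eta(I-1),\quad b=K\eta I,\quad\rho=1-\eta\gamma,\quad V=I\|g\|^2+\sigma^2.$$

Then $r\le b-b/I$, and (4) gives $r^2+\gamma I^2(1+2\eta)+2b\le1$. Hence, $0\le\rho\le1$ and

$$(1+r)^2\le2,\qquad r(1+r)\le1-b,\qquad\gamma I^2(1+2\eta)\le(1-b)^2. \tag{8}$$

**Step 1: The local trajectory.** Let $d_i=x_i-w_t$ and $\nu_i=\nabla f_n(x_i,\xi_i)-\nabla f_n(x_i)$. By (1), $d_{i+1}=\rho d_i-\eta\nabla f_n(x_i,\xi_i)$. Thus, $d_i=-Z_i-R_i$, where

$$Z_i=\eta\sum_{k<i}\rho^{i-1-k}(g+\nu_k),\qquad R_i=\eta\sum_{k<i}\rho^{i-1-k}\big(\nabla f_n(x_k)-g\big).$$

Each $\nu_k$ has mean zero given the earlier samples. The $\nu_k$ are therefore orthogonal in mean square to one another and to constant vectors. For $i\le I$, this gives

$$\|Z_i\|_*^2\le\eta^2(i^2\|g\|^2+i\sigma^2)\le\eta^2iV.$$

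We claim that, for $0\le i\le I$,

$$\|R_i\|_*^2\le r^2\eta^2iV,\qquad\|d_i\|_*^2\le2\eta^2iV. \tag{9}$$

Both bounds are trivial for $i=0$. Suppose that they hold below $i$. The term $k=0$ of $R_i$ vanishes, so the Cauchy–Schwarz inequality and the Lipschitz assumption yield

$$\|R_i\|_*^2\le\eta^2L^2(i-1)\sum_{k=1}^{i-1}2\eta^2kV=\big(L\eta(i-1)\big)^2\eta^2iV\le r^2\eta^2iV.$$

The triangle inequality and (8) then give $\|d_i\|_*^2\le(1+r)^2\eta^2iV\le2\eta^2iV$, which proves (9). Since $\Delta_n=d_I$ and $\mathbb EZ_I=\tau g$, we have $\|\mathbb E\Delta_n+\tau g\|\le\|R_I\|_*$, and (7) follows.

**Step 2: Completing the square.** We show that

$$\mathbb E\Big[\langle g,\Delta_n\rangle+\frac K2\|\Delta_n\|^2\Big]\le-\frac{(1+\gamma)\eta I}{2}\|g\|^2+K\eta^2I\sigma^2. \tag{10}$$

The left side equals $\big(\|g+K\Delta_n\|_*^2-\|g\|^2\big)/(2K)$. Hence, (10) is equivalent to

$$\|g+K\Delta_n\|_*^2\le\big(1-(1+\gamma)b\big)\|g\|^2+2K^2\eta^2I\sigma^2. \tag{11}$$

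By orthogonality, $\|g-KZ_I\|_*^2\le(1-K\tau)^2\|g\|^2+K^2\eta^2I\sigma^2$. Using (9) and the inequality $(u+rv)^2\le(1+r)(u^2+rv^2)$, we obtain

$$\begin{aligned}\|g+K\Delta_n\|_*^2&\le\big(\|g-KZ_I\|_*+rK\eta\sqrt{IV}\big)^2\\&\le A\|g\|^2+(1+r)^2K^2\eta^2I\sigma^2,\end{aligned} \tag{12}$$

where $A=(1+r)\big[(1-K\tau)^2+rb^2\big]$. Since $(1+r)^2\le2$, it remains to bound $A$.

From $1-k\eta\gamma\le\rho^k\le1$, we get $\eta I(1-\eta\gamma I/2)\le\tau\le\eta I$. Consequently,

$$(1-K\tau)^2\le1-2K\tau+b^2\le(1-b)^2+b\eta\gamma I.$$

This splits $A$ into three terms. We bound them using $1+r\le1+b-b/I$, $\,1+r\le2$, and $r(1+r)\le1-b$, respectively:

$$\begin{aligned}A&\le\Big(1+b-\frac bI\Big)(1-b)^2+2b\eta\gamma I+(1-b)b^2\\&=1-b-\frac bI\big[(1-b)^2-2\eta\gamma I^2\big]\\&\le1-b-b\gamma I.\end{aligned} \tag{13}$$

The last line uses the third inequality in (8). As $I\ge1$, this proves (11), and hence (10).

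**Step 3: Aggregation.** Since $\nabla f$ is $L$-Lipschitz, $f(w_t+v)\le f(w_t)+\langle\nabla f(w_t),v\rangle+\frac L2\|v\|^2$ for every $v$. Take $v=\sum_na_n\Delta_n$, as in (2). Because $a_n\ge0$ and $\sum_na_n\le1$, Jensen's inequality gives $\|v\|^2\le\sum_na_n\|\Delta_n\|^2$. The weights are independent of the updates, so

$$\mathbb Ef(w_{t+1})-f(w_t)\le\sum_nq_n\,\mathbb E\Big[\langle\nabla f(w_t),\Delta_n\rangle+\frac L2\|\Delta_n\|^2\Big]. \tag{14}$$

Substitute $\nabla f(w_t)=\sum_m(s_m/S)g_m$ and separate the terms with $m=n$. With $K_n=SL/s_n\in[L,SL]$, the right side of (14) equals

$$C_t+\sum_nq_n\frac{s_n}{S}\,\mathbb E\Big[\langle g_n,\Delta_n\rangle+\frac{K_n}{2}\|\Delta_n\|^2\Big].$$

Applying (10) with $K=K_n$ and using $\sum_nq_n\le1$ gives (6). ∎

### B. Proof of Corollary 1

The noise term of (3) is at least $L\eta^2I\sigma^2\min_ns_n$. Also, $\sum_n\pi_ns_n/S\le\omega$.

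*(a)* This is immediate from (6).

*(b)* Here, $\nabla f(w_t)=g_n$ for every $n$. Inserting (10) with $K=L$ into (14) gives

$$\mathbb Ef(w_{t+1})-f(w_t)\le-\frac{(1+\gamma)\eta I}{2}G^2\sum_nq_n+L\eta^2I\sigma^2.$$

Since $\sum_nq_n\ge\omega\ge\sum_n\pi_ns_n/S$, inequality (3) follows.

*(c)* Let $W=IG^2+\sigma^2$, so that $\|\nabla f(w_t)\|\le G\le\sqrt{W/I}$. By (7) and (9),

$$\langle\nabla f(w_t),\mathbb E\Delta_n\rangle\le-\tau\langle\nabla f(w_t),g_n\rangle+L\eta^2IW,\qquad\frac L2\,\mathbb E\|\Delta_n\|^2\le L\eta^2IW.$$

Hence, (14) and the alignment condition give

$$\mathbb Ef(w_{t+1})-f(w_t)\le-2\tau\omega G^2+2L\eta^2I^2G^2+2L\eta^2I\sigma^2.$$

Condition (4) implies $\eta\gamma I\le1/2$, so $\tau\ge3\eta I/4$. It also implies $2L\eta I\le1/S\le\omega/2$. The right side is therefore at most $-\eta I\omega G^2+2L\eta^2I\sigma^2$. Since $\gamma\le1$, the descent term of (3) has magnitude at most $\eta I\omega G^2$. Since every $s_n\ge2$, its noise term is at least $2L\eta^2I\sigma^2$. Thus, (3) holds. ∎
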